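# A Converse to Haussler's Uniform Convergence Theorem, Using Convex Covers

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a class of functions into $[0,M]$, Haussler's main theorem uses random covering numbers to bound the probability that some empirical mean is at $d_\nu$-distance more than $\alpha$ from its expectation. We allow the centers of a cover to be averaged, and we charge each center according to its size. The resulting bound contains Haussler's, with the same constants, and we prove that it has a converse. Let $\nu\le M$, $\alpha\le 1/2$, $0<\varepsilon\le1$ and $m\ge CM/(\varepsilon^2\alpha^2\nu)$. If $m$ examples give accuracy $\alpha$ with probability $1/2$ under every distribution, then our bound certifies accuracy $(1+3\varepsilon)\alpha$ from $O(m/\varepsilon^7)$ examples, with an exponentially decreasing failure probability. For a countable class and a single distribution, it certifies accuracy $2\alpha/(1+\alpha^2)+3\varepsilon\alpha$. When $\nu\le M/4$, no bound that depends only on the restrictions of the class to samples can in general go below $2\alpha/(1+\alpha^2)$. All constants are absolute. The structure theorems previously available lose an unspecified constant factor in accuracy.

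## 1. INTRODUCTION

The decision theoretic model of Haussler (1992) reduces learning to estimating the expectations of all functions in a class of losses from one sample. His main theorem, which builds on Pollard (1986), shows that this succeeds when the class has small covers on a typical sample. Three features limit the result.

1. It has no converse. The covers can be large when a small sample suffices.
2. The dimension bounds that have since sharpened it are optimal for the worst class of a given dimension. They need not be accurate for a particular class or distribution.
3. The general characterizations supplied by the theory of stochastic processes determine the error only up to a constant factor. That loss cannot always be repaid with more examples, since the error may decrease slowly or level off at a positive value.

We modify the notion of a cover so that the theorem becomes reversible, with an arbitrarily small relative loss in accuracy in the distribution independent setting.

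### 1.1. The Framework

Let $\mathbf F$ be a nonempty class of functions from $Z$ into $[0,M]$. Write $\hat{\mathbf E}f$ for the mean of $f$ on $m$ independent draws from a distribution $P$. For $\nu>0$, errors are measured by the metric $d_\nu(x,y)=|x-y|/(\nu+x+y)$. Put

$$\operatorname{fail}_P(\alpha,m)=\Pr\big(\exists f\in\mathbf F:\ d_\nu(\hat{\mathbf E}f,\mathbf Ef)>\alpha\big).$$

For $z\in Z^{2m}$, let $\mathbf F_{|z}$ be the set of vectors $(f(z_1),\dots,f(z_{2m}))$. Let $\mathcal N(\tau,\mathbf F_{|z})$ be its covering number at radius $\tau$ in mean absolute difference. Haussler's Theorem 3, of which his Theorem 2 is a corollary, gives

$$\operatorname{fail}_P(\alpha,m)\le 2\,\mathbf E\min\big(2\,\mathcal N(\alpha\nu/8,\mathbf F_{|z})\,e^{-\alpha^2\nu m/8M},\,1\big).\tag{1}$$

To see how much (1) can lose, take the nondecreasing functions from $[0,1]$ into $[0,M]$, with $P$ uniform and $\alpha$ small. Their log covering number is of order at least $\min(m,M/(\alpha\nu))$, so (1) needs order $M^2/(\alpha^3\nu^2)$ examples. But these functions are mixtures of threshold functions. For fixed $\alpha$ they therefore need only about $M/\nu$ examples, up to a logarithm.

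### 1.2. Summary and Discussion of the Results

Theorem 1 replaces the product of the covering number and the exponential in (1) by the *weight of a convex cover*. Its proof is elementary, and it implies (1).

Our main results are the converses, Theorems 2 and 3. They assume $\nu\le M$, $\alpha\le1/2$, and that $m$ is at least of order $M/(\varepsilon^2\alpha^2\nu)$.

* Suppose $m$ examples give accuracy $\alpha$ with probability $1/2$ under every distribution. Then on every sample of size at least $Cm/\varepsilon^7$ there is a convex cover of radius $(1+\varepsilon)\alpha$ and exponentially small weight.
* Suppose this is known for one distribution only, and $\mathbf F$ is countable. Then such a cover exists on most samples, with radius $2\alpha/(1+\alpha^2)+\varepsilon\alpha$. The term $2\alpha/(1+\alpha^2)$ cannot in general be reduced (Proposition 1).

In this range of parameters, any distribution independent sample size obtained by any method is thus matched by Theorem 1. The price is a factor $1+3\varepsilon$ in accuracy and a factor depending only on $\varepsilon$ in sample size (Corollary 2). No dimension is assumed finite.

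Li, Long, and Srinivasan (2001) showed that $O\big(\frac{M}{\alpha^2\nu}(d\log\frac{2M}\nu+\log\frac1\delta)\big)$ examples suffice for pseudo dimension $d$, and that this is optimal in the worst case. Kontorovich and Larsen (2026) studied when that bound is tight for halfspaces. For additive error, Aiyer et al. (2026) identified the exact accuracy that a finite fat-shattering dimension guarantees. Alon, Hanneke, Moran, and Waknine (2026) attained that accuracy at the optimal worst-case rate. These two papers construct covers at the optimal scale from a bound on a dimension. We construct them from the sample complexity of the class itself.

Qualitative converses, showing that small entropy is necessary for convergence, are classical (Dudley, Giné, and Zinn, 1991). The closest quantitative results are the Bernoulli theorem of Bednorz and Latała (2014) and the decomposition theorems of Bednorz and Martynek (2022). They split an index set into a part controlled by chaining and a part controlled without cancellation, each up to an absolute constant. They lead to converses like ours with radius $C\alpha$, and we use one of them in our proof. Park and Pham (2024) explain the suprema of positive empirical processes by union bounds, also up to an absolute constant. To our knowledge, the sharp radii in Theorems 2 and 3 are new.

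### 1.3. Overview of the Methods

Covering a set by the convex hull of short vectors, and chopping a coordinate into monotone layers, are ideas of Talagrand (2021). The comparison in our Lemma 1 is a case of the rearrangement inequality of Lorentz (1953).

The main step is Theorem 4. We draw a vector at random from the set to be covered and transmit its layers, largest first, through a very noisy channel. Each input says whether a coordinate lies above or below its current posterior median. This resembles the feedback scheme of Horstein (1963) and posterior matching (Shayevitz and Feder, 2011).

The channel outputs are exactly independent, so they can serve as the multipliers that select a random subsample. Their correlation with the vector equals the $\ell^1$ error of the medians, and this identity gives the sharp radius. The outputs carry little information, so the medians form a small set. For that last step we use the entropy argument of PAC-Bayesian chaining (Audibert and Bousquet, 2007; Asadi, Abbe, and Verdú, 2018).

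### 1.4. Organization

Section 2 proves the upper bound. Section 3 states the converses and derives their consequences. Section 4 contains the main construction, and Section 5 uses it to prove the converses. Section 6 concludes. The Appendix states the results we quote and proves two technical lemmas.

### 1.5. Notation

The letters $C,c$ denote positive absolute constants that may change from line to line. The norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are not normalized. For a finite $T\subset\mathbb R^N$, its Gaussian width is $w(T)=\mathbf E\max_{t\in T}\langle\Gamma,t\rangle$, where $\Gamma$ is a standard Gaussian vector. "Permissible" is the measurability condition of Haussler (1992, Section 9.2). An expectation of a function not known to be measurable is an outer expectation.

## 2. CONVEX COVERS AND UNIFORM ESTIMATES OF MEANS

For $z\in Z^{2n}$ and $f\in\mathbf F$, define $y_f\in\mathbb R^{2n}$ by

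$$y_f(i)=\frac{f(z_i)}{\nu n+\sum_{j=1}^{2n}f(z_j)}.$$

For $g\in\mathbb R^{2n}$, put $\|g\|_*^2=\sum_{i\le n}(g_i-g_{n+i})^2$. Note that $\|g\|_*^2\le2\|g\|_2^2$.

**DEFINITION 1.** A finite set $G\subset\mathbb R^{2n}$ is a *convex $r$-cover of $\mathbf F$ on $z$* if every $y_f$, after a suitable constant is added to all its coordinates, is within $\ell^1$ distance $r$ of the convex hull of $G\cup(-G)\cup\{0\}$. For $\eta>0$, let

$$\mathcal W(r,\eta,z)=\inf_G\sum_{g\in G}\exp\Big(-\frac{\eta^2}{2\|g\|_*^2}\Big),$$

where the infimum is over convex $r$-covers. A term with $\|g\|_*=0$ counts as zero. We call the sum the *weight* of $G$.

**THEOREM 1.** *Let $\mathbf F$ be permissible. Let $r\ge0$, $\eta,\beta>0$ and $n\ge M/(2\beta^2\nu)$. Then, with $z$ drawn from $P^{2n}$,*

$$\operatorname{fail}_P(r+\eta+\beta,\,n)\le2\,\mathbf E\min\big(2\mathcal W(r,\eta,z),1\big).$$

*Proof.* Let $\hat{\mathbf E}'$ and $\hat{\mathbf E}''$ denote means over the two halves of $z$. For a fixed $f$ with expectation $\mu$, Chebyshev's inequality gives

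$$\Pr\big(d_\nu(\hat{\mathbf E}''f,\mu)>\beta\big)\le\frac{M\mu}{n\beta^2(\nu+\mu)^2}\le\frac{M}{4n\beta^2\nu}\le\frac12 .$$

By the triangle inequality, the probability to be bounded is at most twice the probability that $d_\nu(\hat{\mathbf E}'f,\hat{\mathbf E}''f)>r+\eta$ for some $f$.

Swap each pair $z_i,z_{n+i}$ independently with probability $1/2$, which preserves the law of $z$. After the swaps, this distance is $|\langle\sigma,y_f\rangle|$, where $\sigma_1,\dots,\sigma_n$ are independent random signs and $\sigma_{n+i}=-\sigma_i$. The vector $\sigma$ is orthogonal to constants and $\|\sigma\|_\infty=1$. Hence every convex $r$-cover $G$ satisfies

$$\sup_f|\langle\sigma,y_f\rangle|\le r+\max_{g\in G\cup\{0\}}|\langle\sigma,g\rangle|.\tag{2}$$

Hoeffding's inequality bounds $\Pr(|\langle\sigma,g\rangle|>\eta)$ by $2\exp(-\eta^2/2\|g\|_*^2)$. Sum over $G$ and average over $z$. ∎

**COROLLARY 1.** *For $r>0$, $\mathcal W(r,\eta,z)\le\mathcal N(r\nu/2,\mathbf F_{|z})\,e^{-2\eta^2\nu n/M}$. In particular, Theorem 1 implies (1).*

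*Proof.* Consider the map $x\mapsto x/(\nu n+s)$, where $s=\sum_ix_i$, on $[0,M]^{2n}$. Its derivative has $\ell^1$ operator norm at most $(\nu n+2s)/(\nu n+s)^2\le1/(\nu n)$.

Take a smallest ordinary cover of radius $r\nu/2$ and clip its centers to $[0,M]^{2n}$. The images of the centers then form a convex $r$-cover. Each image $g$ satisfies
$$\|g\|_*^2\le \frac{Ms}{(\nu n+s)^2}\le \frac{M}{4\nu n}.$$
This proves the inequality. For (1), take $r=\eta=\alpha/4$ and $\beta=\alpha/2$. When $m<2M/(\alpha^2\nu)$, (1) is trivial. ∎

## 3. THE CONVERSE

### 3.1. Statements

From now on we assume

$$0<\nu\le M,\qquad 0<\alpha\le\tfrac12,\qquad 0<\varepsilon\le1,$$

and we write

$$\theta=\frac{1+\alpha}{1-\alpha}\le3,\qquad \hat\alpha=\frac{2\alpha}{1+\alpha^2}.$$

Observe that $d_\nu(x,y)\le\alpha$ exactly when $(x+\nu/2)/(y+\nu/2)\in[1/\theta,\theta]$. The value $\hat\alpha$ corresponds in the same way to $\theta^2$.

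**THEOREM 2 (all distributions).** *Let $m\ge CM/(\varepsilon^2\alpha^2\nu)$, and suppose that $\operatorname{fail}_P(\alpha,m)\le1/2$ for every finitely supported $P$. Then for all $n\ge Cm/\varepsilon^7$ and all $z\in Z^{2n}$,*

$$\mathcal W(\alpha+\varepsilon\alpha,\ \varepsilon\alpha,\ z)\le e^{-c\varepsilon^2\alpha^2\nu n/M}.$$

**THEOREM 3 (one distribution).** *Let $\mathbf F$ be countable and $m\ge CM/(\varepsilon^2\alpha^2\nu)$. Suppose that $\operatorname{fail}_P(\alpha,m)\le1/2$ for a given $P$. Then for all $n\ge Cm/\varepsilon^7$, with probability at least $1-e^{-c\varepsilon^9\alpha^2\nu n/M}$ over $z\sim P^{2n}$,*

$$\mathcal W(\hat\alpha+\varepsilon\alpha,\ \varepsilon\alpha,\ z)\le e^{-c\varepsilon^2\alpha^2\nu n/M}.$$

*In particular, the bound of Theorem 1 at accuracy $\hat\alpha+3\varepsilon\alpha$ is at most $6e^{-c\varepsilon^9\alpha^2\nu n/M}$.*

Both theorems are proved in Section 5. Theorem 3 extends at once to a class that has a countable subclass whose pointwise sequential limits include all of its members.

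The accuracy $\hat\alpha$ in Theorem 3 is the best possible for any bound that sees a class only through its restrictions to samples.

**PROPOSITION 1.** *Let $\nu\le M/4$ and let $P$ be uniform on $[0,1]$. There are countable classes $\mathbf F$ and $\mathbf F'$ with the same restrictions to every finite sample such that, for every sample size:*

* *$\mathbf F$ fails at accuracy $\alpha$ with probability $0$;*
* *$\mathbf F'$ fails at every accuracy less than $\hat\alpha$ with probability $1$.*

*Proof.* Put $v=\theta\nu/2$. Let $\mathbf F'$ consist of the step functions with breakpoints in the countable field $\mathbb Q(\alpha)$ for which $f+\nu/2$ takes values in $\{v/\theta,v,\theta v\}$. These functions lie in $[0,4\nu]$. Let $\mathbf F$ consist of those that satisfy $\mathbf Ef+\nu/2=v$.

Both classes realize every assignment of the three values to finitely many points. For $\mathbf F$, assign the values on tiny intervals, use $v$ elsewhere, and correct the mean on one more short interval.

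For $\mathbf F$, the ratio $(\hat{\mathbf E}f+\nu/2)/(\mathbf Ef+\nu/2)$ always lies in $[1/\theta,\theta]$. For $\mathbf F'$, use the top value near the sample and the bottom value elsewhere. The ratio then comes arbitrarily close to $\theta^2$. ∎

### 3.2. Sample Complexity

Let $m^*(\alpha,\delta)$ be the least $m_0$ such that $\operatorname{fail}_P(\alpha,m)\le\delta$ for all $P$ and all $m\ge m_0$. This is the true sample complexity.

Let $n^*(\alpha,\delta)$ be the sample size certified by covers. It is the least $n_0$ such that, for every $n\ge n_0$, there are $r,\eta,\beta$ with

$$r+\eta+\beta\le\alpha,\qquad n\ge \frac{M}{2\beta^2\nu},\qquad 4\sup_{z\in Z^{2n}}\mathcal W(r,\eta,z)\le\delta .$$

**COROLLARY 2.** *For every permissible $\mathbf F$ and $0<\delta<1$, we have $m^*\le n^*$ at every accuracy, and*

$$n^*\big((1+3\varepsilon)\alpha,\delta\big)\le\frac{C}{\varepsilon^7}\,m^*(\alpha,\tfrac12)+\frac{C}{\varepsilon^9}\cdot\frac{M\ln(4/\delta)}{\alpha^2\nu}.$$

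*If also $\alpha\le1/16$, $\delta\le e^{-40}$, and some $f\in\mathbf F$ takes both values $0$ and $M$, then*

$$m^*\big((1+3\varepsilon)\alpha,\delta\big)\le n^*\big((1+3\varepsilon)\alpha,\delta\big)\le C\varepsilon^{-9}\,m^*(\alpha,\delta).$$

*Proof.* Theorem 1 gives $m^*\le n^*$. For the upper bound on $n^*$, apply Theorem 2 with $m=\max\big(m^*(\alpha,\frac12),\lceil CM/(\varepsilon^2\alpha^2\nu)\rceil\big)$ and take $\beta=\varepsilon\alpha$.

For the last claim, put mass $q=\nu/(4M)$ on a point where $f=M$ and the rest on a point where $f=0$. Take $m=\lfloor\ln(1/\delta)/(640\alpha^2q)\rfloor$. By Fact F in the Appendix, $\hat{\mathbf E}f\ge(1+8\alpha)\nu/4$ with probability at least $\delta^{0.9}>\delta$. On that event $d_\nu(\hat{\mathbf E}f,\mathbf Ef)>\alpha$. Hence $m^*(\alpha,\delta)\ge cM\ln(1/\delta)/(\alpha^2\nu)$. ∎

A cover is a deterministic object, so it also controls dependent ways of splitting a sample.

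**COROLLARY 3.** *Assume the hypotheses of Theorem 2 and fix $z\in Z^{2n}$. Let $\sigma\in[-1,1]^{2n}$ be random, with $\sigma_{n+i}=-\sigma_i$ and $\mathbf Ee^{\langle\sigma,g\rangle}\le e^{\tau^2\|g\|_*^2/2}$ for all $g$. Then, with probability at least $1-2e^{-c\varepsilon^2\alpha^2\nu n/M}$,*

$$\sup_f|\langle\sigma,y_f\rangle|\le(1+\varepsilon+\tau\varepsilon)\,\alpha .$$

*Proof.* Use (2) and the bound $\Pr(|\langle\sigma,g\rangle|>\tau\eta)\le2\exp(-\eta^2/2\|g\|_*^2)$. ∎

Independent swaps have $\tau=1$. So, under these hypotheses, two independent samples agree with each other to accuracy $(1+2\varepsilon)\alpha$. The triangle inequality would give about $2\alpha$.

## 4. APPROXIMATION BY POSTERIOR MEDIANS

Let $\xi_1,\dots,\xi_N$ be independent copies of a finitely valued random variable $\xi$ with mean zero. For a finite $T\subset\mathbb R^N$, put

$$R(T)=\mathbf E\max_{t\in T}\sum_i\xi_it_i .$$

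**LEMMA 1.** *Let $c_0,\dots,c_L$ be nondecreasing functions whose sum is the identity on the coordinates of the vectors in $T$. Let the $\xi_{j,i}$ be independent copies of $\xi$. Then*

$$\mathbf E\max_{t\in T}\sum_{j=1}^L\sum_i\xi_{j,i}\,c_j(t_i)\le R(T).$$

*Proof.* By Jensen's inequality, including the layer $j=0$ can only increase the left side. It then suffices to show that merging two layers at one coordinate does not decrease the expectation.

Condition on all the other multipliers. We are left with a function

$$\Psi(x,x')=\max_t\big[H(t)+x\,c(t_i)+x'c'(t_i)\big],$$

where $c$ and $c'$ are nondecreasing. Write $\bar c=c+c'$. Let $x\ge x'$, and let $t$ and $t'$ attain $\Psi(x,x')$ and $\Psi(x',x)$ respectively. The sum of these two values is

$$H(t)+H(t')+x'\big(\bar c(t_i)+\bar c(t_i')\big)+(x-x')\big(c(t_i)+c'(t_i')\big).$$

We have $c(t_i)+c'(t_i')\le\bar c(\max(t_i,t_i'))$. Use whichever of $t,t'$ has the larger $i$th coordinate as a candidate in $\Psi(x,x)$, and the other in $\Psi(x',x')$. This gives

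$$\Psi(x,x')+\Psi(x',x)\le\Psi(x,x)+\Psi(x',x').$$

Take expectations with $x,x'$ independent copies of $\xi$. ∎

**DEFINITION 2.** A *channel of strength $\kappa>0$* consists of distributions $Q_s$, $-1\le s\le1$, on a finite set of labels, together with a real function $\xi$ of the label. We require that $Q_s$ be affine in $s$, that $Q_0$ have full support, and that

$$\mathbf E_{Q_s}\xi=s,\qquad \mathrm{KL}(Q_s\|Q_0)\le\kappa s^2 .$$

Given a channel, $R(T)$ is computed with the law of $\xi$ under $Q_0$.

**THEOREM 4.** *Fix a channel of strength $\kappa$. Let $T\subset\mathbb R^N$ be finite, with $\|t\|_1\le B$ for all $t\in T$, where $B>0$. For every $0<\zeta\le1$ there is a map $g:T\to\mathbb R^N$ such that*

$$\max_{t\in T}\|t-g(t)\|_1\le R(T)+12\zeta B,\qquad w(g(T))\le\sqrt\kappa\,\big(R(T)/\zeta+11B\big).$$

The essential feature is the coefficient $1$ on $R(T)$ in the first inequality.

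*Proof.* **Layers.** Put $v_j=2^{-j}B$, and choose $L\ge1$ with $Nv_L\le\zeta B$. For $1\le j\le L$, let

$$c_j(x)=\operatorname{sign}(x)\min\big((|x|-v_j)_+,\,v_j\big).$$

Let $c_0$ clip its argument to $[-v_L,v_L]$. These functions are nondecreasing and sum to the identity on $[-B,B]$. We apply them to vectors coordinatewise.

Fix a distribution $\pi$ on $T$ and draw $t$ from it. Let $n_j$ be the expected number of coordinates with $|t_i|>v_j$. The $v_j$ that are less than $|x|$ sum to at most $2|x|$, so

$$\sum_jv_jn_j\le2B.\tag{3}$$

**Generating labels.** We generate one label for each pair $(j,i)$ with $j\ge1$. All labels of layer $1$ come first, then those of layer $2$, and so on.

At step $(j,i)$ put $X=c_j(t_i)$. Let $g_{j,i}$ be a median of $X$ given the earlier labels, chosen to be $0$ whenever $0$ is a median. Let $u^>$ and $u^<$ be the conditional probabilities of $X>g_{j,i}$ and $X<g_{j,i}$. Both are at most $1/2$. Define

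$$s=\begin{cases}\operatorname{sign}(X-g_{j,i}),&X\ne g_{j,i},\\[2pt](u^<-u^>)/(1-u^<-u^>),&X=g_{j,i},\end{cases}$$

with $0/0=0$. Then $|s|\le1$ and $\mathbf E(s\mid\text{earlier labels})=0$. Draw the next label from $Q_s$, and let $\xi_{j,i}$ be the value of $\xi$ on it.

Since $Q_s$ is affine in $s$, the conditional law of this label given the earlier labels is $Q_0$. Thus, averaged over $t$, the labels are independent with law $Q_0$.

**The error.** At each step,

$$\mathbf E(\xi_{j,i}X)=\mathbf E(sX)=\mathbf E\big(s(X-g_{j,i})\big)=\mathbf E|X-g_{j,i}|.$$

Write $g_j=(g_{j,i})_{i\le N}$ and

$$D(t)=\mathbf E\Big(\sum_{j\ge1}\|c_j(t)-g_j\|_1\ \Big|\ t\Big).$$

Summing over the steps and applying Lemma 1 gives

$$\mathbf E_\pi D=\mathbf E\sum_{j,i}\xi_{j,i}c_j(t_i)\le R(T).\tag{4}$$

**The information.** Condition on the earlier labels and let $u=\Pr(X\ne0)$.

* If $g_{j,i}=0$, then $\mathbf Es^2\le u^>+u^<+|u^>-u^<|\le2u$.
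* If $g_{j,i}\ne0$, then $0$ is not a median, so $u>1/2$ and again $\mathbf Es^2\le2u$.

In both cases we also have $g_{j,i}^2\le2v_j^2u$.

Let $K_j(t)$ be the Kullback–Leibler divergence of the law of the labels in layers $1,\dots,j$, given $t$, from the product law $Q_0^{\otimes jN}$. The chain rule and the preceding bounds give

$$\mathbf E_\pi K_j\le2\kappa\sum_{l\le j}n_l,\qquad \mathbf E\|g_j\|_2^2\le2v_j^2n_j .$$

Set $\lambda_j=\sqrt\kappa/v_j$ and

$$A(t)=\sum_j\Big(\frac{K_j(t)}{\lambda_j}+\frac{\lambda_j}2\,\mathbf E\big(\|g_j\|_2^2\mid t\big)\Big).$$

Using $\sum_{j\ge l}v_j\le2v_l$ and (3), we obtain

$$\mathbf E_\pi A\le4\sqrt\kappa\sum_lv_ln_l+\sqrt\kappa\sum_jv_jn_j\le10\sqrt\kappa\,B.\tag{5}$$

**Removing the prior.** Call the rule just constructed from $\pi$ a *strategy*. Every sequence of labels has positive probability, so the strategy defines $D(t)$ and $A(t)$ for every $t\in T$, even outside the support of $\pi$.

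By (4) and (5), for each $\pi$ there is a strategy with
$$\mathbf E_\pi\big(D+\zeta A/\sqrt\kappa\big)\le R(T)+10\zeta B.$$
The separation theorem in $\mathbb R^T$ therefore yields a finite mixture of strategies whose averages $\bar D,\bar A$ satisfy

$$\bar D(t)+\zeta\bar A(t)/\sqrt\kappa\le R(T)+11\zeta B\qquad\text{for every }t\in T.\tag{6}$$

Let $g(t)$ be the average of $\mathbf E(\sum_jg_j\mid t)$ over this mixture. By convexity,
$$\|t-g(t)\|_1\le\bar D(t)+Nv_L\le R(T)+12\zeta B.$$

**The width.** For a fixed strategy and a vector $\Gamma$, put

$$\Xi_j(\Gamma)=\mathbf E\exp\big(\lambda_j\langle g_j,\Gamma\rangle-\tfrac12\lambda_j^2\|g_j\|_2^2\big),$$

where the labels have the product law. The vector $g_j$ depends only on the labels in layers $1,\dots,j$. So the variational formula for relative entropy gives, for every $t$,

$$\mathbf E\big(\langle g_j,\Gamma\rangle\mid t\big)\le\frac{K_j(t)}{\lambda_j}+\frac{\lambda_j}2\,\mathbf E\big(\|g_j\|_2^2\mid t\big)+\frac{\ln\Xi_j(\Gamma)}{\lambda_j}.$$

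The last term does not depend on $t$. For Gaussian $\Gamma$ its expectation is at most $0$, because $\mathbf E\,\Xi_j(\Gamma)=1$. Sum over $j$, average over the mixture, maximize over $t$, and take the expectation in $\Gamma$. This gives $w(g(T))\le\max_t\bar A(t)$, and (6) completes the proof. ∎

## 5. PROOF OF THE CONVERSE

Throughout this section $0<\zeta\le1/18$, and $h=f+\nu/2$.

### 5.1. Two Technical Lemmas

The following lemmas use standard methods and are proved in the Appendix. The first passes from a probability bound to an expectation bound.

**LEMMA 2.** *Let $\mathbf F$ be countable, or let $P$ be finitely supported. Suppose $\operatorname{fail}_P(\alpha,m)\le1/2$ for some $m\ge90M/(\zeta^2\alpha^2\nu)$. For a sample of size $k\ge m$, put*
$$X=\sup_f\operatorname{dist}\big(\hat{\mathbf E}h/\mathbf Eh,\ [1/\theta,\theta]\big).$$
*Then*

$$\mathbf E(X-2\zeta\alpha)_+\le\zeta\alpha\,e^{-\zeta^2\alpha^2\nu k/45M}.$$

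*In particular, $\mathbf EX\le3\zeta\alpha$.*

The second is a form of Talagrand's convex hull theorem that keeps track of the tail.

**LEMMA 3.** *Let $V\subset\mathbb R^{2n}$ be finite, with $\|v\|_2\le\rho$ for all $v\in V$, and let $\eta\ge C(w(V)+\rho)$. Then $V$ lies in the convex hull of $G\cup(-G)\cup\{0\}$ for a finite set $G$ with*
$$\sum_{g\in G}\exp\big(-\eta^2/2\|g\|_*^2\big)\le e^{-\eta^2/128\rho^2}.$$

### 5.2. From Subsamples to Covers

Fix $z\in Z^N$, where $N=2n$. For a nonempty $I\subseteq[N]$, let $h_I$ be the mean of $h(z_i)$ over $i\in I$. Define

$$e_I(f)=\frac{h_I}{h_{[N]}}-1,\qquad t_f(i)=\frac1N\Big(\frac{h(z_i)}{h_{[N]}}-1\Big).$$

The vector $t_f$ differs from $y_f$ by a constant vector. Its coordinates sum to zero, and

$$t_f(I):=\sum_{i\in I}t_f(i)=\frac{|I|}N\,e_I(f),\qquad\|t_f\|_1\le2,\qquad\|t_f\|_\infty\le\frac M{\nu n}.\tag{7}$$

**LEMMA 4.** *Let $k=\lfloor\zeta^7N\rfloor\ge1$. Let $a,b\ge0$ with $a+b=1$, and let $0<r_0\le S$. Suppose that $z$ has the following two properties.*

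*(i) For a uniformly random set $I$ of size $k$, $\ \mathbf E\sup_f|e_I|\le S$.*

*(ii) For uniformly random disjoint sets $I,J$ of any fixed sizes at least $k$,*

$$\mathbf E\sup_f\,(ae_I-be_J)\le r_0+\frac{2S|I|}{|I|+|J|}.$$

*Then there is a finite $V\subset\mathbb R^N$ with $w(V)\le C\zeta S$ such that every $t_f$ is within $\ell^1$ distance $r_0+C\zeta S$ of $V$.*

*Proof.* By Jensen's inequality, (i) holds for all sizes at least $k$. A random set of smaller size $i$ is the difference of two nested random sets of sizes $i+k$ and $k$. Hence, for a uniformly random set $I$ of any fixed size,

$$\mathbf E\sup_f|t_f(I)|\le(|I|+2k)S/N.\tag{8}$$

Let $T$ be a finite subset of $\{t_f\}$ that is $\zeta S$-dense in it for the $\ell^1$ distance.

**The channel.** Put $q_+=\zeta^5$ and $q_-=\zeta^4$. Under $Q_s$, let the label be $+$ with probability $q_+(1+s)$, be $-$ with probability $q_-(1-s)$, and be $0$ otherwise. Set

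$$\xi=a\Big(\frac{\mathbf 1_{+}}{q_+}-1\Big)-b\Big(\frac{\mathbf 1_{-}}{q_-}-1\Big).$$

Then $\mathbf E_{Q_s}\xi=s$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives

$$\mathrm{KL}(Q_s\|Q_0)\le s^2\Big(q_++q_-+\frac{(q_--q_+)^2}{1-q_+-q_-}\Big)\le3\zeta^4s^2 .$$

So this is a channel of strength $3\zeta^4$. Under $Q_0$, both $|\xi|$ and $\mathbf E\xi^2$ are at most $1/q_+$.

**Bounding $R(T)$.** Label the coordinates independently according to $Q_0$. Let $I$ and $J$ be the sets labeled $+$ and $-$, and put $u=|I|/(Nq_+)$ and $u'=|J|/(Nq_-)$. Since the coordinates of $t_f$ sum to zero,

$$\sum_i\xi_it_f(i)=\frac{a\,t_f(I)}{q_+}-\frac{b\,t_f(J)}{q_-}.$$

When $I$ and $J$ are nonempty, this equals $aue_I-bu'e_J$.

Both $u$ and $u'$ have mean $1$ and variance at most $\zeta^2$. Also $k/(Nq_\pm)\le\zeta^2$. Put $\Delta=|u-1|+|u'-1|$, so that $\mathbf E\Delta\le2\zeta$. Now condition on the sizes of $I$ and $J$.

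* If both sizes are at least $k$, then (i) and (ii) bound the conditional expectation of the supremum by $r_0+2S|I|/(|I|+|J|)+S\Delta$.
* Otherwise, (8) bounds it by $S(2+\Delta)$. By Chebyshev's inequality, this case has probability at most $8\zeta^2$.

Given any nonempty $I\cup J$, the ratio $|I|/(|I|+|J|)$ has mean $q_+/(q_++q_-)\le\zeta$. Therefore

$$R(T)\le r_0+8\zeta S.\tag{9}$$

**Reducing the $\ell^1$ norms.** Apply Fact C with selection probability $q=\zeta^7$. By (8), the selector width of $T$ is at most $3qS$. So each $t\in T$ can be written as $t'+t''$, where the resulting finite sets $T'$ and $T''$ satisfy

$$\gamma_2(T')\le C\zeta^{7/2}S,\qquad\gamma_1(T')\le C\zeta^7S,\qquad\max_{t''\in T''}\|t''\|_1\le CS .$$

Facts A and B give $w(T')\le C\zeta S$ and

$$R(-T')\le C\big(\zeta^{-5/2}\gamma_2(T')+\zeta^{-5}\gamma_1(T')\big)\le C\zeta S .$$

Together with (9), this gives $R(T'')\le R(T)+R(-T')\le r_0+C\zeta S$.

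**Approximating the remainder.** Apply Theorem 4 to $T''$ with $B=CS$ and $\kappa=3\zeta^4$. It gives a map $g$ with $\|t''-g(t'')\|_1\le r_0+C\zeta S$ and $w(g(T''))\le C\zeta S$. Take $V=\{t'+g(t''):t\in T\}$. ∎

### 5.3. Proof of Theorems 2 and 3

Take $\zeta=c_1\varepsilon$, where $c_1\le1/18$ is a small absolute constant. With suitable constants in the theorems, Lemma 2 applies, and $k=\lfloor\zeta^7N\rfloor$ satisfies $k\ge m$ and $k\ge\zeta^7n$. We verify the hypotheses of Lemma 4 with $S=23\alpha$.

**All distributions.** Fix any $z$. For nonempty $I\subseteq\Omega\subseteq[N]$, put

$$X_{I,\Omega}=\sup_f\operatorname{dist}\big(h_I/h_\Omega,\ [1/\theta,\theta]\big).$$

For fixed $\Omega$, this is a convex function of the empirical measure of $I$. Apply Lemma 2 to the empirical distribution of $(z_i)_{i\in\Omega}$, and then apply Fact E. We obtain $\mathbf EX_{I,\Omega}\le3\zeta\alpha$ whenever $I$ is a uniformly random subset of $\Omega$ of a fixed size at least $k$.

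Taking $\Omega=[N]$ gives
$$\mathbf E\sup_f|e_I|\le\theta-1+3\zeta\alpha\le5\alpha$$
for all such sizes. This proves (i).

For (ii), take $a=1/(1+\theta)$ and $b=a\theta$, so that $b-a=\alpha$. Let $\Omega=I\cup J$. From $1+e_I\le(\theta+X_{I,\Omega})(1+e_\Omega)$ we get

$$ae_I-be_\Omega\le\alpha+X_{I,\Omega}\,(1+e_\Omega).$$

Moreover, $e_\Omega-e_J=\frac{|I|}{|\Omega|}(e_I-e_J)$. Hence

$$\sup_f(ae_I-be_J)\le\alpha+X_{I,\Omega}\big(1+\sup_f|e_\Omega|\big)+\frac{|I|}{|\Omega|}\big(\sup_f|e_I|+\sup_f|e_J|\big).$$

Take expectations, conditioning first on $\Omega$ in the middle term. That term contributes at most $3\zeta\alpha(1+5\alpha)\le11\zeta\alpha$. So (ii) holds with $r_0=\alpha+11\zeta\alpha$.

**One distribution.** Now put
$$X_I=\sup_f\operatorname{dist}\big(h_I/\mathbf Eh,\ [1/\theta,\theta]\big),$$
and let $\bar X(z)$ be the average of $X_I$ over all sets of size $k$. Jensen's inequality, Markov's inequality and Lemma 2 give

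$$\Pr(\bar X>3\zeta\alpha)\le\frac{\mathbf E(\bar X-2\zeta\alpha)_+}{\zeta\alpha}\le e^{-\zeta^9\alpha^2\nu n/45M}.$$

Fix $z$ with $\bar X\le3\zeta\alpha$. By convexity, the average of $X_I$ over sets of any size at least $k$ is also at most $3\zeta\alpha$. In particular $X_{[N]}\le3\zeta\alpha$, and so $h_{[N]}\ge\mathbf Eh/4$ for every $f$. It follows that

$$|e_I|\le4\big(\theta-1/\theta+X_I+X_{[N]}\big).$$

Since $\theta-1/\theta\le16\alpha/3$, this proves (i).

For (ii), take $a=1/(1+\theta^2)$ and $b=a\theta^2$, so that $b-a=\hat\alpha$ and $a\theta=b/\theta$. Then $ah_I-bh_J\le(aX_I+bX_J)\,\mathbf Eh$, and hence

$$ae_I-be_J\le\hat\alpha+4(aX_I+bX_J).$$

So (ii) holds with $r_0=\hat\alpha+12\zeta\alpha$.

**Building the cover.** In each case, Lemma 4 gives a finite set $V$ with $w(V)\le C\zeta\alpha$. If $c_1$ is small enough, every $t_f$ is within $\ell^1$ distance $r$ of $V$, where $r=\alpha+\varepsilon\alpha$ in the first case and $r=\hat\alpha+\varepsilon\alpha$ in the second.

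Clip all coordinates of the vectors in $V$ to $[-M/(\nu n),M/(\nu n)]$. By (7), this does not increase the approximation errors. By the Sudakov–Fernique inequality, it does not increase $w(V)$.

Next discard the vectors that are not within distance $r$ of any $t_f$. Each remaining vector has $\ell^1$ norm at most $2+r\le4$. Its $\ell^2$ norm is therefore at most $\rho=2\sqrt{M/(\nu n)}$.

For small $c_1$, the number $\eta=\varepsilon\alpha$ satisfies $\eta\ge C(w(V)+\rho)$. Lemma 3 then gives a convex $r$-cover of weight at most $\exp(-\varepsilon^2\alpha^2\nu n/512M)$. This proves both bounds on $\mathcal W$. The last assertion of Theorem 3 follows by taking $\beta=\varepsilon\alpha$ in Theorem 1. ∎

## 6. CONCLUSION

Once the centers of a cover may be averaged and weighted, Haussler's covering condition is necessary as well as sufficient, in the range of parameters of Section 3. In the distribution independent setting, the relative loss in accuracy can be made arbitrarily small. For a single distribution, the remaining loss is the one exhibited in Proposition 1.

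Several questions remain. We have not optimized the powers of $1/\varepsilon$. Our covers come from a separation argument, so the proof gives neither an efficient construction nor a formula in terms of a shattering dimension. The converses also require bounded functions, $\nu\le M$ and $\alpha\le1/2$. Finally, a criterion that uses the true expectations as well as the sample restrictions might avoid the loss in Theorem 3.

## 7. APPENDIX

### 7.1. Results Quoted

For a finite $T\subset\mathbb R^N$, let

$$\gamma_2(T)=\inf\max_{t\in T}\sum_{l\ge0}2^{l/2}\operatorname{dist}_2(t,T_l),\qquad\gamma_1(T)=\inf\max_{t\in T}\sum_{l\ge0}2^{l}\operatorname{dist}_\infty(t,T_l).$$

The infima are over subsets $T_l\subseteq T$ with $|T_0|=1$ and $|T_l|\le2^{2^l}$. These functionals agree with the definitions by partitions up to absolute constants. Passing to a subset increases them by at most a constant factor.

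**Fact A** (majorizing measure theorem; Talagrand, 2021, Section 2.10). We have $c\,\gamma_2(T)\le w(T)\le C\gamma_2(T)$.

**Fact B** (chaining with Bernstein's inequality; Talagrand, 2021, Section 4.5). If the $\xi_i$ are independent and centered, with $|\xi_i|\le u$ and $\mathbf E\xi_i^2\le u$, then
$$\mathbf E\max_{t\in T}\sum_i\xi_it_i\le C\big(\sqrt u\,\gamma_2(T)+u\,\gamma_1(T)\big).$$

**Fact C** (decomposition of selector processes; Bednorz and Martynek, 2022; Talagrand, 2021, Section 11.12). Let the $\delta_i$ be independent Bernoulli variables of mean $q\le1/2$. Define the selector width $\Lambda=\mathbf E\max_{t\in T}|\sum_i(\delta_i-q)t_i|$. Then $T\subseteq T_1+T_2$, where

$$\gamma_2(T_1)\le C\Lambda/\sqrt q,\qquad\gamma_1(T_1)\le C\Lambda,\qquad\mathbf E\sup_{t\in T_2}\sum_i\delta_i|t_i|\le C\Lambda .$$

In particular, $\|t\|_1\le C\Lambda/q$ for every $t\in T_2$.

**Fact D** (Boucheron, Lugosi, and Massart, 2013, Chapters 11 and 12). Let $Y=\sup_\psi\sum_{i\le k}\psi(z_i)$, where the $z_i$ are independent and identically distributed. Here $\psi$ ranges over a countable class of centered functions with $|\psi|\le1$. Put $v=2\mathbf EY+k\sup_\psi\operatorname{Var}\psi$. Then $\operatorname{Var}Y\le v$, and Bousquet's inequality gives
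$$\Pr(Y\ge\mathbf EY+x)\le\exp\Big(-\frac{x^2}{2v+2x/3}\Big).$$

**Fact E** (Hoeffding, 1963, Theorem 4, whose proof applies to vectors). A continuous convex function of the sum of a sample from a finite population has no larger expectation under sampling without replacement than under sampling with replacement.

**Fact F** (Klein and Young, 2015). Let $\bar Y$ be the mean of $m$ independent Bernoulli variables of mean $q\le1/2$. If $0<x\le1/2$ and $x^2qm\ge3$, then $\Pr(\bar Y\ge(1+x)q)\ge e^{-9x^2qm}$.

### 7.2. Proof of Lemma 2

If $P$ is finitely supported, replace $\mathbf F$ by a countable subclass that is dense on the support. Put $\lambda=3M/\nu$. The functions $\phi=h/\mathbf Eh$ have mean $1$, take values in $[0,\lambda]$, and have variance at most $\lambda$.

Let $U_k=\sup_f(\hat{\mathbf E}\phi-1)$ on a sample of size $k$. Fact D, applied to the functions $(\phi-1)/\lambda$, gives
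$$\operatorname{Var}U_m\le\lambda(2\mathbf EU_m+1)/m.$$

Put $d=\mathbf EU_m-(\theta-1)$. By hypothesis, $\Pr(U_m\le\theta-1)\ge1/2$. If $d>0$, Chebyshev's inequality therefore gives

$$d^2\le\frac{2\lambda}m(2d+5)\le\frac{\zeta^2\alpha^2}{15}(2d+5).$$

This forces first $d\le1$ and then $d\le\zeta\alpha$.

For $k\ge m$, Jensen's inequality gives $\mathbf EU_k\le\mathbf EU_m\le\theta-1+\zeta\alpha\le3$. Bousquet's inequality now shows that, for $x\ge\zeta\alpha$,

$$\Pr\big(U_k>\theta-1+\zeta\alpha+x\big)\le\exp\Big(-\frac{kx^2}{\lambda(14+2x/3)}\Big)\le e^{-k\zeta\alpha x/15\lambda}.$$

The same argument applies to $\sup_f(1-\hat{\mathbf E}\phi)$, with $1-1/\theta$ in place of $\theta-1$. Hence

$$\mathbf E(X-2\zeta\alpha)_+\le\int_{\zeta\alpha}^\infty2e^{-k\zeta\alpha x/15\lambda}\,dx=\frac{30\lambda}{k\zeta\alpha}\,e^{-k\zeta^2\alpha^2/15\lambda}.$$

The factor in front is at most $\zeta\alpha$, since $k\ge30\lambda/(\zeta^2\alpha^2)$. ∎

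### 7.3. Proof of Lemma 3

By Fact A, there are sets $V_l\subseteq V$ with $|V_l|\le2^{2^l}$ and
$$\sum_l2^{l/2}\operatorname{dist}_2(v,V_l)\le Cw(V)\qquad\text{for all }v\in V.$$
We may take $V_l=V$ for large $l$. Let $v^{(l)}$ be a point of $V_l$ nearest to $v$.

Let $l_0\ge0$ be the largest integer with $2^{l_0/2}\rho\le\eta/8$. Write $v=\sum_{l\ge l_0}u_l$, where $u_{l_0}=v^{(l_0)}$ and $u_l=v^{(l)}-v^{(l-1)}$ for $l>l_0$. The assumption on $\eta$ gives

$$\sum_{l\ge l_0}2^{l/2}\|u_l\|_2\le\eta/8+3Cw(V)\le\eta/4 .$$

Let $G$ consist of all the nonzero vectors $u_l$, each rescaled to Euclidean length $2^{-l/2}\eta/4$. The last inequality places $V$ in the convex hull of $G\cup\{0\}$.

Level $l$ contributes at most $4^{2^l}$ vectors, each with $\|g\|_*^2\le2^{-l}\eta^2/8$. The weight of $G$ is therefore at most

$$\sum_{l\ge l_0}4^{2^l}e^{-4\cdot2^l}\le e^{-2^{l_0}}.$$

Finally, $2^{l_0}>\eta^2/(128\rho^2)$ by the choice of $l_0$. ∎
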